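# Emergent Equivariance Off the Data Manifold: Exponential Accuracy Only for Abelian Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where in input space a deep ensemble is closest to equivariant when a continuous symmetry is replaced by finitely many augmentations. For planar rotations, the answer is: away from the data. With $k$ equally spaced rotations, the equivariance error of an infinitely wide ReLU ensemble is of order $k^{-2}$ on the data manifold and exponentially small in $k$ off it. This gain depends on commutativity. For an $m$-dimensional torus acting on point clouds, the best off-manifold error that $N$ augmentations can guarantee is $\exp(-\Theta(N^{1/m}))$. For $SO(3)$, and for every other non-abelian compact connected Lie group, any $N$ weighted augmentations leave an error of at least $\exp(-C\log^4N)$ on an explicit training set.

## 1 Introduction

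Deep ensembles average networks trained from independent initializations. Gerken & Kessel (2024) discovered that this average is exactly equivariant, even far from the data, if the training set is augmented with a finite group. A continuous group has to be replaced by finitely many of its elements. For a finite subgroup, their Lemma 6.2 bounds the resulting error by a multiple of the subgroup's mesh size, which is of order $1/k$ for $C_k\subset SO(2)$.

That bound gives the same rate on and off the data manifold. One might expect the true error to be larger off the manifold, where the loss never evaluates the network. We show that the opposite holds. The ReLU tangent kernel puts a kink at each augmented sample, and these kinks dominate the error on the manifold. Away from it, their non-equivariant contributions cancel up to an exponentially small remainder.

A non-abelian connected group has no arbitrarily fine finite subgroups (Turing, 1938). It does have *designs*: finite weighted sets that integrate all polynomials up to a given degree. Designs reproduce the cancellation to first order in training time. Nevertheless, we prove that no augmentation set can maintain it during training. Higher orders in time depend on the relative positions of the augmentations, and in a non-abelian group these always reveal something about absolute position.

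Our contributions are as follows.

- For tori, we prove an explicit exponential bound off the data manifold, valid for any activation function (Theorem 5.3). For ReLU, we improve the rate on the manifold to $k^{-2}$, which is sharp for $SO(2)$.
- For ReLU ensembles on point clouds, we prove that exponential accuracy off the manifold can be guaranteed if and only if the group is abelian (Theorem 6.4).
- For tori, we show that the exponential rate persists at every finite width outside the linear span of the data (Lemma 7.1).

## 2 Related Works

**Equivariance of ensembles.** Nordenfors & Flinth (2024) extended emergent equivariance to finite width and to Haar-random augmentations drawn independently for each member. Maass & Fontbona (2024) treat the mean-field limit. For a fixed subgroup of a continuous group, Weltevrede et al. (2026) extend the mesh-size bound of Gerken & Kessel from invariance to equivariance. For single networks, Lyle et al. (2020) observed that learned invariance degrades out of distribution.

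**Partial augmentation.** The closest work is by Klintebäck et al. (2026). For polynomial least squares, they prove that augmenting with a quadrature rule gives exact invariance, whereas $N$ random rotations give an error of roughly $N^{-1/2}$. Tahmasebi & Weber (2025) and Tahmasebi et al. (2026) study how many group elements are needed for approximate symmetry and its statistical benefits. We know of no earlier result that separates the rates on and off the data manifold, or the rates for abelian and non-abelian groups.

**Tools.** Our exponential upper bounds use the classical convergence of the trapezoidal rule for analytic functions (Trefethen & Weideman, 2014) and an inequality of Duffin & Schaeffer (1938). The lower bounds that hold for all groups adapt standard energy arguments from quadrature theory (see Brandolini et al., 2014). The non-abelian bound uses kernel distances between distributions (Gretton et al., 2012) and the spectral gap theorem of Varjú (2013).

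## 3 Deep Ensembles and Neural Tangent Kernels

**Kernel.** We consider multilayer perceptrons whose inputs are unit vectors. Their infinite-width neural tangent kernel (Jacot et al., 2018) is $\kappa(x\cdot x')$ times the identity on output channels, and $\kappa$ has nonnegative Taylor coefficients (see Daniely et al., 2016). We fix the learning rate so that

$$\kappa(u)=\sum_{n\ge0}\kappa_nu^n,\qquad \kappa_n\ge0,\qquad\kappa(1)=1.$$

A *ReLU ensemble* has the kernel of a bias-free ReLU network with $L\ge1$ hidden layers. Appendix A verifies two properties of this kernel:

$$\kappa_n\ge c\,n^{-3/2}\quad\text{for all even }n\ge2,\tag{1}$$

$$F(\varphi):=\kappa(\cos\varphi)\text{ is smooth on }[0,\pi],\text{ and }F'(0)<0.\tag{2}$$

**Deep ensemble.** The ensemble $\bar f_t$ is the expected output over initializations after time $t$ of gradient flow on the mean squared error. Let $(z,y)$ be a random sample from the augmented training set. By Lee et al. (2019),

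$$\partial_t\bar f_t(x)=\mathbb E\big[\kappa(x\cdot z)\,(y-\bar f_t(z))\big],\qquad\bar f_0=0.\tag{3}$$

In terms of independent samples $(z_i,y_i)$, the solution is

$$\bar f_t(x)=\sum_{j\ge0}\frac{(-1)^jt^{j+1}}{(j+1)!}\,\mathbb E\Big[\kappa(x\cdot z_0)\prod_{i=1}^j\kappa(z_{i-1}\cdot z_i)\;y_j\Big].\tag{4}$$

## 4 Equivariance and Finite Data Augmentation

**Augmentation.** Let $G$ be a compact connected Lie group of dimension $m\ge1$, with Haar probability measure $dg$. It acts on inputs and outputs by orthogonal representations $\rho_X$ and $\rho_Y$. The training set $\mathcal T=\{(x_i,y_i)\}$ is finite, may contain repetitions, and has $|y_i|\le1$.

An *augmentation of size $N$* is a probability measure $\nu$ supported on at most $N$ elements of $G$. An augmented sample is $(\rho_X(a)x_i,\rho_Y(a)y_i)$, with $i$ uniform and $a\sim\nu$. All ensemble members use the same $\nu$.

**Data manifold.** Since $\kappa$ can be singular at both $1$ and $-1$, we include antipodes in the data manifold $\mathcal M=\{\pm\rho_X(g)x_i\}$, where $g$ ranges over all of $G$. The angular distance $\alpha(x)\in[0,\pi/2]$ from it is given by

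$$\cos\alpha(x)=\max_{z\in\mathcal M}\,x\cdot z .$$

**Equivariance error.** We study

$$\delta_t(x)=\max_{g\in G}\big|\bar f_t(\rho_X(g)x)-\rho_Y(g)\bar f_t(x)\big| .$$

Positive constants $c,C$ may change from line to line. They may depend on the group, its representations, the architecture and a fixed angle $\alpha$. They never depend on the augmentation or the training set.

## 5 Exponential Equivariance for Abelian Groups

**Assumptions.** In this section $G=(\mathbb R/2\pi\mathbb Z)^m$, and $\nu$ is uniform on the subgroup $A=(C_k)^m$. The integer $B\ge1$ bounds the frequencies of $\rho_X$ and $\rho_Y$ in each coordinate. For rotations of planar point clouds with scalar or vector labels, $m=B=1$. The argument has three steps, and all proofs are in Appendix B.

**Step 1:** Because $A$ is a group, the training dynamics reduce to one coefficient per orbit. Define

$$\Theta_A(x,x')=\frac1{|A|}\sum_{a\in A}\kappa(x\cdot\rho_X(a)x')\,\rho_Y(a),$$

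and let $\mathbf\Theta_A$ be the block matrix with entries $\Theta_A(x_i,x_l)/|\mathcal T|$. Define $\Theta_G$ and $\mathbf\Theta_G$ in the same way, using Haar measure.

**Lemma 5.1 (Reduction to orbits).** *The matrix $\mathbf\Theta_A$ is positive semidefinite, and*

$$\bar f_t(x)=\frac1{|\mathcal T|}\sum_i\Theta_A(x,x_i)\,w_i,\qquad w=\int_0^te^{-s\mathbf\Theta_A}\,y\;ds .$$

**Step 2:** Seen from a point off the manifold, the kernel is analytic along each orbit. Write $\hat h(q)=\frac1{2\pi}\int_0^{2\pi}h(\theta)e^{-iq\theta}d\theta$.

**Lemma 5.2 (Fourier decay).** *Let $z(\theta)$ be the orbit of a unit vector under an orthogonal representation of the circle with frequencies at most $B$. Let $x$ be a unit vector with $|x\cdot z(\theta)|\le\cos\alpha$ for all $\theta$. Then $h(\theta)=\kappa(x\cdot z(\theta))$ satisfies*

$$|\hat h(q)|\le e^{-|q|\alpha/B}.$$

*For ReLU ensembles, also $|\hat h(q)|\le CB^2/q^2$ for $q\neq0$, where $C$ depends only on $L$.*

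**Step 3:** Replacing $\Theta_A$ by $\Theta_G$ in Lemma 5.1, with the same coefficients $w_i$, gives an exactly equivariant function. The difference is a trapezoidal-rule error, which Lemma 5.2 controls.

**Theorem 5.3 (Equivariance on and off the manifold).**

1. *For every kernel as in Section 3, every training set and every $x\notin\mathcal M$,*
$$\delta_t(x)\le\frac{20\,m\,t}{e^{k\alpha(x)/B}-1}.$$
2. *For ReLU ensembles and $k\ge2B$, every $x$ satisfies $\delta_t(x)\le C\,m\,t\,B^2/k^2$.*
3. *Consider a ReLU ensemble with $m=1$ and invariant scalar labels that are not all zero. Suppose the data are in general position, meaning that $|x_l\cdot\rho_X(\theta)x_i|<1$ unless $l=i$ and $\theta=0$. Then for each $t>0$ there is an $i$ with*
$$\liminf_{k\to\infty}k^2\,\delta_t(x_i)>0.$$

*In parts 1 and 2, $t$ may be replaced by $\min(t,1/\lambda_{\min}(\mathbf\Theta_A))$.*

Since $\mathbf\Theta_A\to\mathbf\Theta_G$, the upper bounds are uniform in training time for large $k$ whenever $\mathbf\Theta_G$ is invertible. The polynomial error is confined to a layer around the data, outside of which the error decays on the length scale $B/k$. This is a property of the ensemble: at initialization, the individual members are not equivariant and do not depend on $k$.

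## 6 An Obstruction for Non-Abelian Groups

**Assumptions.** Let $G\subset O(r)$ act by left multiplication on point clouds $x\in\mathbb R^{r\times s}$ with $s>r$. Every compact Lie group has such an action, and for $SO(3)$ four points suffice. Labels are invariant scalars. The best error that an augmentation of size $N$ can guarantee at distance $\alpha$ is

$$\mathcal E_\alpha(N)=\inf_\nu\;\sup_{\mathcal T}\;\sup_{t\le1}\;\sup_{\alpha(x)\ge\alpha}\delta_t(x).$$

We first record what designs achieve. This is a truncated version of the polynomial argument of Klintebäck et al. (2026).

**Lemma 6.1 (Designs).** *For every integer $D\ge1$ there is an augmentation of size at most $CD^m$ such that*

$$\delta_t(x)\le2e\sum_{n>D}\kappa_n$$

*for all training sets, all $x$ and all $t\le1$. The term $j=0$ of (4) has equivariance error at most $2t\cos^D\alpha(x)$.*

Designs are therefore exponentially accurate for every group if the $\kappa_n$ decay exponentially. For ReLU, they are exponentially accurate off the manifold to first order in $t$. Any obstruction must come from the kinks acting at higher orders in time. We exhibit one in three steps.

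**Step 1:** We construct a training set on which these higher orders cannot cancel. Put

$$\chi(g)=\frac{\operatorname{tr}g}r,\qquad p=\frac1{\sqrt r}(I,0),\qquad x_\alpha=p\cos\alpha+e_*\sin\alpha,$$

where $e_*$ is a unit matrix-norm point cloud supported on the last column. Then

$$hx_\alpha\cdot gp=\chi(h^{-1}g)\cos\alpha,$$

so $x_\alpha$ has distance $\alpha$ from $\pm Gp$.

Given $\nu$, take the training inputs $b^{-1}p$ with weights $\nu(b)$, and give them all the label $1$. Weighted training sets are admissible in lower bounds for $\mathcal E_\alpha$: rational weights can be realized by repetition, and (4) is continuous in the weights.

Define the class functions

$$K=\kappa(\chi),\qquad P=\kappa(\chi\cos\alpha)-\int\kappa(\chi\cos\alpha)\,dg .$$

Let $a_0,a_1,\dots$ and $b_0,b_1,\dots$ be independent with law $\nu$. Their relative positions are $\Delta_i=a_{i-1}^{-1}a_i$ and $\Delta'_i=b_{i-1}^{-1}b_i$.

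**Lemma 6.2 (Taylor coefficients).** *On this training set,*

$$\bar f_t(x_\alpha)-\int\bar f_t(hx_\alpha)\,dh=\sum_{j\ge0}\frac{(-1)^jt^{j+1}}{(j+1)!}\,T_j,\tag{5}$$

*where*

$$T_j=\mathbb E\Big[P(a_0b_0^{-1})\prod_{i=1}^jK\big(\Delta_i(\Delta_i')^{-1}\big)\Big]\in[0,1].$$

The number $T_j$ is a squared kernel distance. It measures how far $a_0$ is from being Haar distributed and independent of $\Delta_1,\dots,\Delta_j$. When $\nu$ is uniform on a fine subgroup of a torus, independence is exact and $T_j$ is tiny.

**Step 2:** No finite subset of a non-abelian group can imitate this behavior. Let $\bar G=\operatorname{Ad}(G)$ be the quotient of $G$ by its center. If $G$ is non-abelian, $\bar G$ is semisimple of dimension $\bar m\ge3$. We regard functions on $\bar G$ as functions on $G$.

For an irreducible representation $\pi$ of $\bar G$, let $|\pi|$ be the norm of its highest weight. A function has *degree at most $R$* if it is a linear combination of matrix coefficients with $|\pi|\le R$.

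**Lemma 6.3 (Relative positions reveal absolute position).** *Let $G$ be non-abelian. There is an $R_0$ with the following property. For every augmentation of size $N\ge2$, there are an integer $1\le j\le C\log^3N$, an irreducible representation $\pi$ with $0<|\pi|\le R_0$, and a function $\Phi$ on $\bar G^{j+1}$ such that:*

- *$|\Phi|\le1$ and $|\mathbb E\,\Phi(a_0,\Delta_1,\dots,\Delta_j)|\ge\frac12$;*
- *$\Phi$ is a matrix coefficient of $\pi$ in its first argument;*
- *$\Phi$ has degree at most $CjN$ in each other argument.*

**Step 3:** By (1), the ReLU kernel damps high degrees only polynomially. It therefore detects $\Phi$, which forces $T_j\ge N^{-Cj}$. A Taylor coefficient of this size prevents (5) from being uniformly small. Together with the previous results, this gives our main theorem.

**Theorem 6.4 (Exponential accuracy requires commutativity).** *For ReLU ensembles, $N\ge2$ and fixed $0<\alpha<\pi/2$, the following hold.*

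1. *For every $G$, we have $\mathcal E_0(N)\ge cN^{-1-1/m}$, and this error occurs on the data manifold.*
2. *If $G$ is abelian, then*
$$e^{-CN^{1/m}}\le\mathcal E_\alpha(N)\le Ce^{-cN^{1/m}}.$$
3. *If $G$ is non-abelian, then*
$$e^{-C\log^4N}\le\mathcal E_\alpha(N)\le CN^{-1/(2m)}.$$

For example, the three-dimensional torus reaches off-manifold accuracy $\varepsilon$ with $\Theta(\log^3(1/\varepsilon))$ augmentations. The group $SO(3)$ has the same dimension, yet no power of $\log(1/\varepsilon)$ suffices for it.

## 7 Limitations

**Finite width.** The theorems above concern the kernel limit. At finite width we obtain the exponent of Theorem 5.3, but only with distance measured from the linear span of the data.

**Lemma 7.1 (Bound for finite width).** *Let $G$ and $A$ be as in Section 5, with invariant scalar labels. Consider ReLU networks of any fixed finite widths, initialized with independent standard Gaussian parameters. Train them by full-batch gradient descent with gradient-norm clipping, so that the step lengths sum to at most $R$. If $x$ makes an angle of at least $\alpha\in(0,\pi/2)$ with $\operatorname{span}\mathcal M$, then*

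$$\delta_t(x)\le\frac{C}{e^{k\alpha/B}-1},$$

*where $C$ depends only on the architecture, $m$, $\alpha$ and $R$.*

**Finite number of members.** Our bounds concern the expectation over initializations. An average of $M$ members has an additional Monte Carlo error of order $M^{-1/2}$.

**Scope of the obstruction.** The training set in Section 6 depends on $\nu$. The lower bound thus applies to augmentations chosen before seeing the data and shared by all members. It does not apply if each member draws its own Haar-random augmentations, in which case the expectation is exactly equivariant (Nordenfors & Flinth, 2024). We prove it for point clouds, not for every representation, and we do not close the gap in part 3 of Theorem 6.4.

## 8 Conclusions

For an abelian symmetry, a finite augmentation makes a deep ensemble far more equivariant away from the data than on it. For a non-abelian symmetry acting on point clouds, training carries the effect of the ReLU kinks off the data manifold, and no fixed choice of augmentations or weights prevents this. It remains open whether the optimal non-abelian error is polynomial in $N$.

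## Appendix A: The ReLU Kernel

Let

$$\sigma(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)\,u}\pi,\qquad\text{so that}\qquad\sigma'(u)=\frac12+\frac{\arcsin u}\pi .$$

The kernel is $\kappa=\Theta_L/(L+1)$, where (see Bietti & Mairal, 2019)

$$\Sigma_0=\Theta_0=u,\qquad\Sigma_\ell=\sigma(\Sigma_{\ell-1}),\qquad\Theta_\ell=\Sigma_\ell+\Theta_{\ell-1}\,\sigma'(\Sigma_{\ell-1}).$$

All these series have nonnegative coefficients. Coefficient by coefficient, we therefore have

$$\Theta_L\ge2^{1-L}\,\Theta_1\ge2^{1-L}\,\frac{u\arcsin u}\pi.$$

The coefficient of $u^{2i+2}$ in $u\arcsin u$ is $\binom{2i}i/(4^i(2i+1))\asymp(i+1)^{-3/2}$. This proves (1).

The function $1-\sigma(\cos\varphi)$ is analytic on $[0,\pi]$, positive for $\varphi>0$, and equal to $\varphi^2/2+O(\varphi^3)$ near $0$. Hence

$$\varphi\mapsto\arccos\sigma(\cos\varphi)=2\arcsin\sqrt{(1-\sigma(\cos\varphi))/2}$$

is a smooth map from $[0,\pi]$ to $[0,\pi/2]$. It follows that $\Sigma_\ell=\cos\varphi_\ell$ and $\sigma'(\Sigma_\ell)=1-\varphi_\ell/\pi$, with $\varphi_\ell$ smooth in $\varphi$. So $F$ is smooth. For small $\varphi$, (1) gives

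$$1-F(\varphi)\ge\sum_{n\ge\varphi^{-2},\ n\text{ even}}\kappa_n(1-\cos^n\varphi)\ge c\varphi ,$$

which completes the proof of (2).

## Appendix B: Proofs

### B.1 Abelian groups

**Proof of Lemma 5.1.** Let $\mathbf\Theta$ be the normalized Gram operator on functions of the augmented index $(i,a)$. By (3), the residual at time $s$ is $e^{-s\mathbf\Theta}$ applied to the augmented labels. Embed vectors $w=(w_i)$ isometrically as the functions $(i,a)\mapsto\rho_Y(a)w_i$. Substituting $b\to ab$ gives

$$\frac1{|A|}\sum_{b\in A}\kappa\big(\rho_X(a)x_i\cdot\rho_X(b)x_l\big)\rho_Y(b)w_l=\rho_Y(a)\,\Theta_A(x_i,x_l)\,w_l .$$

The positive semidefinite operator $\mathbf\Theta$ thus preserves the embedded subspace and acts on it as $\mathbf\Theta_A$. The augmented labels lie in this subspace, so integrating (3) gives the formula. ∎

**Proof of Lemma 5.2.** The function $u(\theta)=x\cdot z(\theta)$ is a real trigonometric polynomial of degree at most $B$, bounded by $\cos\alpha$. The Duffin–Schaeffer inequality states that

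$$|u(\theta+i\tau)|\le\cos\alpha\,\cosh(B\tau).$$

We recall the proof. Suppose it fails at a nonreal point $\theta_0$ with imaginary part $\tau$. As $\gamma$ ranges over $\mathbb R$, $\cos(B\theta_0+\gamma)$ traces an ellipse around $0$ with major semi-axis $\cosh(B\tau)$. So $u(\theta_0)=M\cos(B\theta_0+\gamma)$ for some $\gamma$ and some $M>\cos\alpha$. Then $M\cos(B\theta+\gamma)-u(\theta)$ changes sign $2B$ times per period and also vanishes at $\theta_0$. This is too many zeros for a trigonometric polynomial of degree $B$.

For $0<\alpha\le\pi/2$ we have $\cos\alpha\cosh\alpha<1$. Hence $h$ is analytic and bounded by $1$ on the strip $|\operatorname{Im}\theta|\le\alpha/B$. Shifting the contour proves the first bound, which is trivial for $\alpha=0$.

For the second bound, let $\varphi$ be the angle between $x$ and $z$. Then $|x-z|=2\sin(\varphi/2)$ and $|x+z|=2\cos(\varphi/2)$. By (2), we can write

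$$F(\varphi)=F'(0)\,|x-z|-F'(\pi)\,|x+z|+F_*(\varphi),$$

where $F_*$ is smooth and $F_*'(0)=F_*'(\pi)=0$.

Each function $|x\mp z(\theta)|=\max_{|v|=1}v\cdot(x\mp z(\theta))$ is a maximum of functions with second derivative at least $-B^2$. Its distributional second derivative plus $B^2$ is therefore a nonnegative measure of mean $B^2$. Its $q$-th Fourier coefficient is thus at most $B^2/q^2$ in modulus.

The function $\kappa_*(u)=F_*(\arccos u)$ is $C^1$ on $[-1,1]$ and satisfies $|\kappa_*''(u)|\le C/(1-u^2)$. We have $|u''|\le B^2$, and $|u'|^2\le B^2(1-u^2)$ because $z'\perp z$. So $\kappa_*(u(\theta))$ is $C^1$ with second derivative at most $CB^2$, except at finitely many points. Its Fourier coefficients are at most $CB^2/q^2$. ∎

**Proof of Theorem 5.3.** By Lemma 5.1 and Cauchy–Schwarz,

$$\frac1{|\mathcal T|}\sum_i|w_i|\le t_*:=\min\big(t,1/\lambda_{\min}(\mathbf\Theta_A)\big).$$

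Since $\Theta_G(\rho_X(g)x,x_i)=\rho_Y(g)\Theta_G(x,x_i)$, it follows that

$$\delta_t(x)\le2t_*\max_{g,i}\big\|(\Theta_A-\Theta_G)(\rho_X(g)x,x_i)\big\|_{\rm op}.$$

Replace the average over $C_k$ by the integral in one coordinate at a time. In each of these $m$ steps, fix the other coordinates and diagonalize $\rho_Y$ unitarily. For an output frequency $|\omega|\le B$, the error in integrating $h(\theta)e^{i\omega\theta}$ is $\sum_{l\ne0}\hat h(lk-\omega)$, with $h$ as in Lemma 5.2. Writing $\alpha=\alpha(x)$, its modulus is at most

$$2\sum_{l\ge1}e^{-(lk-B)\alpha/B}=\frac{2e^\alpha}{e^{k\alpha/B}-1}\le\frac{10}{e^{k\alpha/B}-1}.$$

This proves part 1. For part 2, use the second bound of Lemma 5.2 and $|lk-\omega|\ge|l|k/2$.

For part 3, put $h_{il}(\theta)=\kappa(x_l\cdot\rho_X(\theta)x_i)$. The error $\delta_t(x_i)$ is at least the modulus of the $k$-th Fourier coefficient of $\theta\mapsto\bar f_t(\rho_X(\theta)x_i)$. By Lemma 5.1,

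$$\delta_t(x_i)\ge\frac1{|\mathcal T|}\Big|\sum_lw_l\,\hat h_{il}(k)\Big| .$$

The terms with $l\ne i$ are exponentially small by Lemma 5.2. By (2) and general position, $h_{ii}$ is smooth on the interval $[0,2\pi]$. Its derivatives at the two ends are $vF'(0)$ and $-vF'(0)$, where $v=|\rho_X'(0)x_i|>0$. Two integrations by parts give

$$\hat h_{ii}(k)=\frac{v\,|F'(0)|+o(1)}{\pi k^2}.$$

Finally, $w$ converges to $\int_0^te^{-s\mathbf\Theta_G}y\,ds$, which is nonzero because the integrated matrix is positive definite. Choose $i$ for which the limit of $w_i$ is nonzero. ∎

### B.2 Preliminaries for general groups

**Volumes.** Put $\zeta=\sqrt{1-\chi^2}$. Since $\zeta(g)=\|g-I\|_F\|g+I\|_F/(2r)$, it is comparable to the distance from $g$ to $G\cap\{\pm I\}$. The set $\{\zeta\le\epsilon\}$ therefore has Haar measure $\asymp\epsilon^m$ for $\epsilon\le1$. For even $n\ge2$ we have $\chi^n=(1-\zeta^2)^{n/2}$, and so

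$$\int\chi^n\,dg\asymp n^{-m/2},\qquad\int\chi^n\zeta\,dg\le Cn^{-(m+1)/2}.\tag{6}$$

**Eigenvalues.** Expand a class function as $H=\sum_\pi H_\pi d_\pi\operatorname{tr}\pi$, where $d_\pi=\dim\pi$. Then

$$H(ab^{-1})=\sum_\pi H_\pi\sum_{\phi}\phi(a)\overline{\phi(b)},\tag{7}$$

where $\phi$ runs over an orthonormal basis of the matrix coefficients of $\pi$. Each $\chi^n$ is a positive multiple of the character of a tensor power, so $(\chi^n)_\pi\ge0$. Hence $K_\pi\ge0$ and $P_\pi\ge0$ for all $\pi$, and the expansions of $K$ and $P$ converge absolutely and uniformly.

**Degrees.** We use the following standard facts on $\bar G$.

- Degree is preserved by translation and inversion, and is subadditive under products.
- The representation $\pi$ is $C|\pi|$-Lipschitz in operator norm.
- The Laplace eigenvalue of the matrix coefficients of $\pi$ is comparable to $|\pi|^2$.

Representations of $\bar G$ are trivial on $G\cap\{\pm I\}$, so $\operatorname{Re}\operatorname{tr}\pi/d_\pi\ge1-C|\pi|\zeta$. Let $R\ge1$, and let $n$ be the least even integer above a sufficiently large multiple of $R^2$. For $|\pi|\le R$, (6) gives

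$$(\chi^n)_\pi\ge\int\chi^n(1-CR\zeta)\,dg\ge cn^{-m/2}.$$

Combining this with (1), we obtain for representations of $\bar G$ and any fixed $R_0$

$$K_\pi\ge cR^{-m-3}\quad(|\pi|\le R),\qquad P_\pi\ge c\quad(0<|\pi|\le R_0).\tag{8}$$

**Polynomial coefficients.** If $Q(t)=\sum_nQ_nt^n$ has degree at most $J$, then

$$\max_n|Q_n|\le6^J\max_{[0,1]}|Q|.\tag{9}$$

Indeed, $t\mapsto2t-1$ sends the unit disc into the ellipse $|z-1|+|z+1|\le6$. On that ellipse, Bernstein's growth lemma gives the factor $(3+\sqrt8)^J$. Cauchy's estimate then yields (9).

### B.3 Lemmas 6.1–6.3

**Proof of Lemma 6.1.** Polynomials of degree at most $2D$ in the matrix entries span a space of dimension $O(D^m)$ on the $m$-dimensional algebraic variety $G$. By Carathéodory's theorem, some $\nu$ of size $O(D^m)$ integrates them exactly.

Truncate every factor $\kappa$ in (4) at degree $D$. The $j$-th expectation changes by at most $(j+1)\sum_{n>D}\kappa_n$, so for $t\le1$ the sum changes by at most $e\sum_{n>D}\kappa_n$. After truncation, each group variable occurs with degree at most $2D$. Its law can therefore be replaced by Haar measure, which makes the truncated sum invariant in $x$. For $j=0$, the truncation error is at most $t\cos^D\alpha(x)$. ∎

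**Proof of Lemma 6.2.** The augmented inputs are $g_ip$ with $g_i=a_ib_i^{-1}$. Equation (4) gives (5) with

$$T_j=\mathbb E\Big[P(g_0)\prod_{i=1}^jK(g_{i-1}^{-1}g_i)\Big].$$

The element $g_{i-1}^{-1}g_i=b_{i-1}\Delta_ib_i^{-1}$ is conjugate to $\Delta_i(\Delta_i')^{-1}$, and $K$ is a class function. This gives the stated formula. Applying (7) to every factor yields

$$T_j=\sum_{\pi_0,\dots,\pi_j}P_{\pi_0}K_{\pi_1}\cdots K_{\pi_j}\sum_{\phi_0,\dots,\phi_j}\big|\mathbb E\,\phi_0(a_0)\phi_1(\Delta_1)\cdots\phi_j(\Delta_j)\big|^2.\tag{10}$$

Every term is nonnegative. Finally, $|K|\le1$ and $|P|\le P(I)\le1$, so $T_j\le1$. ∎

The next proof uses the following result (Varjú, 2013, Theorem 6). For a probability measure $\mu$ on a compact connected semisimple Lie group, put

$$\operatorname{gap}_R(\mu)=1-\max_{0<|\pi|\le R}\Big\|\int\pi\,d\mu\Big\|_{\rm op}.$$

There are $c$ and $R_0$, depending only on the group, such that for every $\mu$ and every $R\ge\max(R_0,3)$,

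$$\operatorname{gap}_R(\mu)\ge\frac{c\,\operatorname{gap}_{R_0}(\mu)}{\log^2R}.\tag{11}$$

**Proof of Lemma 6.3.** We work on $\bar G\subset SO(m)$ and replace $\nu$ by its image there. The plan is to estimate $a_0$ from noisy relative positions, and to show that the estimation error cannot be equidistributed.

*Smoothing.* The function $\beta_0(z)=1-\|z-I\|_F^2/(4m)$ takes values in $[0,1]$ and is affine in the entries of $z$. Put $\beta=\beta_0^D/\|\beta_0^D\|_2$. As in (6), $\int\beta_0^D\asymp D^{-\bar m/2}$, so $\|\beta\|_1\asymp D^{-\bar m/4}$. Since $\bar m\ge3$, taking $D$ to be a large integer multiple of $N$ ensures

$$\sqrt N\,\|\beta\|_1\le\tfrac12,\qquad\deg\beta\le CN .$$

Define a probability density and its square root by

$$q(z)=\sum_a\nu(a)\,\beta(a^{-1}z)^2,\qquad\psi=\sqrt q .$$

Then $\|\psi\|_2=1$ and $\int\psi\le\sum_a\sqrt{\nu(a)}\,\|\beta\|_1\le\frac12$.

The function $\psi$ is the Euclidean norm of the vector $\big(\sqrt{\nu(a)}\,\beta(a^{-1}z)\big)_a$. It is therefore Lipschitz, and $\|\nabla\psi\|_2\le\|\nabla\beta\|_2\le CN$. Let $R$ be a sufficiently large multiple of $N$. The components of $\psi$ with $|\pi|>R$ then have total squared norm at most $\frac14$, as does the constant component. So the components with $0<|\pi|\le R$ have total squared norm at least $\frac12$.

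Write $L_g\psi(z)=\psi(g^{-1}z)$. Left translation preserves each isotypic component, so every probability measure $\mu$ satisfies

$$\int\langle L_g\psi,\psi\rangle\,d\mu(g)\le1-\tfrac12\operatorname{gap}_R(\mu).\tag{12}$$

*Estimation.* Let $\xi_1,\dots,\xi_j$ be independent with density $\beta^2$, and observe

$$z_i=\Delta_1\cdots\Delta_i\,\xi_i=a_0^{-1}a_i\xi_i .$$

Given $a_0$, the $z_i$ are independent with density $q(a_0z)$. Let $\hat a(z_1,\dots,z_j)$ maximize $\prod_iq(az_i)$ over the atoms $a$ of $\nu$, with ties broken in a fixed order. Markov's inequality for the square root of the likelihood ratio gives

$$\mathbb P(\hat a=a\mid a_0)\le\Big(\int\psi(az)\,\psi(a_0z)\,dz\Big)^j=\langle L_{a_0a^{-1}}\psi,\psi\rangle^j .$$

Let $\mu$ be the law of $a_0\hat a^{-1}$, and let $0<\eta<1$. By a union bound over the atoms, the event $\langle L_g\psi,\psi\rangle<1-\eta$ has $\mu$-probability at most $Ne^{-\eta j}$. Choose $j=\lceil\eta^{-1}\log(N/\eta)\rceil$, so that this probability is at most $\eta$. Since $\psi\ge0$,

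$$\int\langle L_g\psi,\psi\rangle\,d\mu(g)\ge(1-\eta)^2\ge1-2\eta .$$

By (12), $\operatorname{gap}_R(\mu)\le4\eta$.

Now take $\eta$ to be a sufficiently small constant times $\log^{-2}R$. Then $j\le C\log^3N$, and (11) gives $\operatorname{gap}_{R_0}(\mu)\le\frac12$. Hence there are a representation with $0<|\pi|\le R_0$ and unit vectors $v,v'$ such that

$$\big|\mathbb E\,\langle v,\pi(a_0\hat a^{-1})v'\rangle\big|\ge\tfrac12 .$$

*The test function.* Average over the noise:

$$\Phi(a_0,\Delta_1,\dots,\Delta_j)=\int_{\bar G^j}\big\langle v,\pi(a_0)\,\pi(\hat a(z))^{-1}v'\big\rangle\prod_{i=1}^j\beta\big((\Delta_1\cdots\Delta_i)^{-1}z_i\big)^2\,dz .$$

Then $|\Phi|\le1$ and $|\mathbb E\,\Phi|\ge\frac12$. As a function of $a_0$, $\Phi$ is a matrix coefficient of $\pi$. Each $\Delta_l$ enters only through at most $j$ factors $\beta^2$, so $\Phi$ has degree at most $CjN$ in $\Delta_l$. ∎

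### B.4 Proof of Theorem 6.4

**Upper bounds.** A compact connected abelian Lie group is a torus. The upper bound in part 2 is thus Theorem 5.3 with $k=\lfloor N^{1/m}\rfloor$. For part 3, the function $F$ is Lipschitz by (2), so

$$(1-e^{-1})\sum_{n>D}\kappa_n\le1-\kappa(1-1/D)\le CD^{-1/2}.$$

Apply Lemma 6.1 with $D\asymp N^{1/m}$. Small $N$ is absorbed in the constant, since (4) is bounded.

**Lower bound in part 3.** Fix $\nu$, and take $j$ and $\Phi$ from Lemma 6.3. Expand $\Phi$ in the orthonormal product basis of (10). By (8), every basis function that occurs has weight at least

$$\Lambda=c\,\big(c\,(jN)^{-m-3}\big)^j\ge N^{-Cj}.$$

All terms of (10) are nonnegative and $\|\Phi\|_2\le1$. Cauchy–Schwarz therefore gives

$$\tfrac14\le|\mathbb E\,\Phi|^2\le T_j/\Lambda.$$

Since $j\le C\log^3N$, it follows that

$$\tau:=\frac{T_j}{(j+1)!}\ge e^{-C\log^4N}.$$

Let $E=\max_{t\le1}\delta_t(x_\alpha)$ for the training set of Lemma 6.2. The series (5) is bounded by $E$ on $[0,1]$. Because all $T_i$ lie in $[0,1]$, its truncation at degree $J\ge j+1$ is bounded there by $E+1/J!$. By (9),

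$$\tau\le6^J\,(E+1/J!).$$

Choose $J=\max\{j+1,\,50,\,\lceil\log(2/\tau)\rceil\}$, which is at most $C\log^4N$. Then $6^J/J!\le(6e/J)^J\le e^{-J}\le\tau/2$. Consequently

$$E\ge6^{-J}\tau/2\ge e^{-C\log^4N}.$$

**Lower bounds in parts 1 and 2.** These hold for every $G$. Here we allow $\alpha=0$. Train on the single sample $(p,1)$ until $t=1$.

The normalized Gram operator has norm at most $1$ in the supremum norm. Every residual at time $s$ is therefore at least $2-e^s$. Integrating (3) gives

$$\bar f_1(x)=W\int\kappa(x\cdot ap)\,d\omega(a),$$

where $W\ge3-e>0$ and $\omega$ is a probability measure with at most $N$ atoms. Compare the averages of $\bar f_1(hx_\alpha)$ over $h\sim\omega$ and over Haar measure. This yields

$$2\delta_1(x_\alpha)\ge W\sum_n\kappa_n\cos^n\!\alpha\;I_n,\qquad I_n=\iint\chi^n(h^{-1}a)\,d\omega(h)\,d\omega(a)-\int\chi^n\,dg.\tag{13}$$

By (7), every $I_n$ is nonnegative.

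For even $n$, keeping only the diagonal $h=a$ and using (6) gives $I_n\ge1/N-Cn^{-m/2}$. This is at least $1/(2N)$ once $n\ge CN^{2/m}$. Summing (13) over these $n$ with $\alpha=0$, and using (1), proves part 1.

For part 2, define an even polynomial $Q=\sum_nQ_nu^n$ of degree less than $2mD$ by

$$Q(\cos\varphi)=\Big(\frac{\sin D\varphi}{D\sin\varphi}\Big)^{2m}.$$

It satisfies $Q(1)=1$ and $0\le Q(\chi)\le\min\{1,(D\zeta)^{-2m}\}$. Summing over dyadic ranges of $\zeta$ gives $\int Q(\chi)\,dg\le CD^{-m}$. For $D=\lceil CN^{1/m}\rceil$ with $C$ large, keeping the diagonal again shows

$$\sum_nQ_nI_n\ge\frac1N-CD^{-m}\ge\frac1{2N}.$$

By (9), $|Q_n|\le6^{2mD}$, and $I_0=0$. So some even $n$ with $2\le n<2mD$ has $I_n\ge e^{-CD}$. By (1), the corresponding term of (13) is at least $e^{-CN^{1/m}}$. ∎

### B.5 Finite width

**Proof of Lemma 7.1.** Write the network as $f_v(Wx)$, where $W$ is the first weight matrix and $v$ contains all other parameters.

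For $a\in A$, the map $W\mapsto W\rho_X(a)$ is orthogonal and preserves the initial law. It commutes with each clipped gradient step, because $\rho_X(a)$ permutes the augmented data. Thus $H(\theta)=\bar f_t(\rho_X(\theta)x)$ is invariant under translation by $A$. This is the argument of Nordenfors & Flinth (2024).

The space $V=\operatorname{span}\mathcal M$ is $G$-invariant. Write $x=u+x^\perp$ with $u\in V$ and $x^\perp\perp V$, so that $|u|\le\cos\alpha$ and $s:=|x^\perp|\ge\sin\alpha$. Training neither uses nor changes $W|_{V^\perp}$. This block therefore remains Gaussian and independent of the trained $(W|_V,v)$. If $\gamma_s$ is the density of $\mathcal N(0,s^2I)$, then

$$H(\theta)=\mathbb E\int f_v(z)\,\gamma_s\big(z-W\rho_X(\theta)u\big)\,dz .$$

Give one coordinate of $\theta$ an imaginary part of modulus at most $\alpha/B$, and put $\xi=W\rho_X(\theta)u$. Then $|\operatorname{Im}\xi|\le\|W\|_F\cos\alpha\sinh\alpha$, so

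$$|\gamma_s(z-\xi)|\le\gamma_s(z-\operatorname{Re}\xi)\,e^{\vartheta^2\|W\|_F^2/2},\qquad\vartheta=\frac{\sinh\alpha}{\tan\alpha}<1 .$$

The trained parameters lie within distance $R$ of a standard Gaussian vector, and $f_v(z)$ grows polynomially in $(v,z)$. Since $\vartheta<1$, the expectation converges absolutely, with a bound $C$ that is uniform over the strip. Hence $H$ is analytic there. In each coordinate, its $q$-th Fourier coefficient is at most $Ce^{-|q|\alpha/B}$.

Because $H$ equals its average over translations by $A$, the coordinatewise argument from Theorem 5.3 gives

$$\Big|H(\theta)-\int H\Big|\le\frac{2mC}{e^{k\alpha/B}-1}$$

for every $\theta$, which proves the claim. ∎
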